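# Domains of dependence of full dimension for a class of nonconvex Hamilton–Jacobi equations and their application to independent sub-domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the boundary is needed to determine the value of a differential game at one point? We consider $H(Dv)=1$ in a smooth bounded domain of $\mathbb R^n$, $n\ge3$, with $H$ positively homogeneous of degree one, and smooth and positive away from the origin. If $H$ is convex, one boundary point suffices. For every other $H$ we construct an open set of smooth exit costs for which, on an open set of states, the value depends on a whole open part of the boundary. The dependence is expressed by a measure bounded below by a multiple of the area. For these costs and states, if the boundary is cut into sufficiently small pieces and the discarded ones are penalized quadratically, the best $k$ pieces leave an error of exact order $k^{-2/(n-1)}$. The same order is reached by a choice that ignores the equation.

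## 1. Introduction

In an optimal control problem with exit time, the value at a point is decided by the end of one optimal trajectory. The exit cost can be raised everywhere else without effect. Parallel methods such as the patchy scheme [4] and the reconstruction of *independent sub-domains* by Festa [11] exploit this fact. In [11] the boundary is cut into pieces $\Gamma_i$, a value $v_i$ is computed with the exit cost raised outside $\Gamma_i$, and the sub-domains are the sets $\{v_i=v\}$. They cover the domain when $v=\min_i v_i$. For differential games, Festa and Vinter [12] obtained this identity under a condition on the convex combinations of the active gradients, and showed that it can fail.

When it fails, one can let the pieces act in groups. Carathéodory's theorem suggests that groups of $n+1$ pieces might be enough. Failing that, one may hope that a Hamiltonian with a single concave direction needs only a curve of boundary points. In this paper we ask how large the groups have to be.

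We answer for the games with simple motion, $H(Dv)=1$, with $H$ smooth, positive and homogeneous of degree one, in dimension $n\ge3$. In the worst case over the exit costs there is no intermediate behaviour. For every nonconvex $H$ and every smooth bounded domain there is an open set of smooth exit costs $g$ such that
$$v[g+\psi](z)=v[g](z)+\int_U\psi\,d\mu_z+O(\|\psi\|_{\rm Lip}^2),\qquad \mu_z\ge c\,\mathcal H^{n-1}|_U .$$
Here $z$ ranges over an open set $V$, and $\psi$ is supported in an open part $U$ of the boundary. On these sets, which may be small, the first order equation responds to its data as an elliptic equation does.

The closest results known to us are the following.

- For uniformly convex evolution equations, Esteve-Yagüe and Zuazua [8] proved that the derivative of the solution with respect to the data is almost everywhere a Dirac mass.
- Without convexity, Evans [9, 10] represents solutions through measures given by the adjoint method. We know of no result giving such a measure an absolutely continuous part in several space dimensions.
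- Roos [18] showed, for every $C^2$ evolution Hamiltonian $H(p)$ that is neither convex nor concave, that the viscosity solution can leave the wavefront of the classical characteristics. This does not measure the set on which the solution depends.
- Zhao and Ji [19] bounded the number of pursuers needed in reach-avoid games under convexity assumptions, and showed that no bound holds for slow pursuers. There the state dimension grows with the number of pursuers. Here the equation and the data are fixed.

Our construction uses the *equivocal surfaces* of Isaacs [14], which absorb characteristics on one side and emit them tangentially on the other. Their description by a first order equation is developed by Melikyan [16]. In one space dimension they are the contact discontinuities of nonconvex conservation laws [6, 15]. Each of them averages a perturbation of the data along a curve. We place $n-1$ of them in series, generate them stably from smooth data, and tilt them so that the $n-1$ directions of averaging become independent. To linearize we move the singular surfaces, as is customary for conservation laws [1, 3].

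Section 2 contains the setting and two lemmas. In Section 3 we build the chain of surfaces for equations close to a cubic model. In Section 4 we deduce the main result, Theorem 4.1, and its consequences for decompositions, Propositions 4.1 and 4.2.

## 2. Formulation and two preliminary properties

This section fixes the problem and prepares its reduction to a local model. We put $d=n-1$ and assume:

**(H0)** $n\ge3$, and $\Omega\subset\mathbb R^n$ is a bounded domain with $C^\infty$ boundary $\Gamma$. The function $H$ is positively homogeneous of degree one, and is positive and $C^\infty$ on $\mathbb R^n\setminus\{0\}$.

The equation
$$H(Dv)=1\quad\text{in }\Omega \tag{2.1}$$
is the Isaacs equation of a game with dynamics $\dot z=b-a$ and unit running cost. Indeed $H+C|\cdot|$ is convex for large $C$, so $H(P)=\max_{a\in A}a\cdot P-\max_{b\in B}b\cdot P$ for suitable compact sets $A,B$.

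For $g\in C(\Gamma)$, let $v[g]$ be the largest viscosity subsolution in $C(\overline\Omega)$ that is at most $g$ on $\Gamma$. Fix $L\ge1$ such that $H$ is $L$-Lipschitz and $H(P)\ge|P|/L$. We use the following standard facts [2, 7]. Comparison holds for (2.1) on bounded open sets, because homogeneity provides strict subsolutions. The function $v[g]$ is a Lipschitz solution, and it equals $g$ on $\Gamma$ if $g$ is $1/L$-Lipschitz. The map $g\mapsto v[g]$ is monotone and nonexpansive in the uniform norm, and
$$\min g\le v[g](z)\le\max g+L\operatorname{dist}(z,\Gamma). \tag{2.2}$$

Following [11], write $\Gamma$ as a finite union of nonempty closed pieces $\Gamma_i$. Choose continuous functions $g_i$ with $g_i=g$ on $\Gamma_i$ and $g_i>g$ elsewhere.

**Definition 2.1.** For a nonempty set $J$ of indices, let
$$\Gamma_J=\bigcup_{i\in J}\Gamma_i,\qquad v_J=v\big[\min_{i\in J}g_i\big],\qquad \Sigma_J=\{z\in\overline\Omega: v_J(z)=v[g](z)\}.$$
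We call $\Sigma_J$ the *sub-domain of the group* $J$.

For $|J|=1$ these are the sets reconstructed in [11]. The first lemma is a form of finite speed of propagation. Balls $B_R$ are centred at the origin.

**Lemma 2.1.** *Assume (H0), let $0\in\Gamma$ and $\Omega_R=\Omega\cap B_R$. Let $w,w'\in C(\overline{\Omega_R})$ be a subsolution and a supersolution of (2.1) in $\Omega_R$, with $w\le w'$ on $\Gamma\cap\overline{\Omega_R}$ and*
$$-\frac R{4L}\le w'(z)\le\frac R{4L}+2L|z|. \tag{2.3}$$
*Then $w\le w'$ in $\Omega\cap B_{R/(8L^2)}$.*

*Proof.* Let $\rho=|z|/L$ and $w''=\Theta(w'+\rho)-\rho$, with $\Theta$ smooth and $\Theta'\ge1$. Every subgradient of $w''$ has the form $P=\Theta'P'+(\Theta'-1)D\rho$, with $P'$ a subgradient of $w'$. Thus $H(P)\ge\Theta'-(\Theta'-1)=1$, and $w''$ is a supersolution.

By (2.3), $w'+\rho\ge3R/(4L)$ on $|z|=R$, while $w'+\rho\le5R/(8L)$ in the small ball. Take $\Theta$ equal to the identity up to $5R/(8L)$ and large enough at $3R/(4L)$. Then $w\le w''$ on $\partial\Omega_R$, and comparison concludes. ∎

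Let $\mathcal M=\{H=1\}$, a smooth hypersurface diffeomorphic to a sphere. For $\xi$ tangent to $\mathcal M$ at $P$, put
$$Q_P(\xi)=D^2H(P)[\xi,\xi],\qquad C_P(\xi)=D^3H(P)[\xi,\xi,\xi].$$
Near $P$ the hypersurface consists of the points $P+\xi-\gamma(\xi)P$, where $\gamma=\frac12Q_P+\frac16C_P+O(|\xi|^4)$ by homogeneity. Up to nonzero factors, $Q_P$ is therefore the second fundamental form. When it is nondegenerate, the trace-free part of $C_P$ with respect to $Q_P$ is the affine cubic form. We recall two classical theorems.

- (Chern–Lashof [5].) A compact connected hypersurface on which almost every linear function has exactly two critical points bounds a convex body.
- (Pick–Berwald [17, Chapter II].) A connected nondegenerate hypersurface of dimension at least two with vanishing affine cubic form is part of a nonsingular quadric.

**Lemma 2.2.** *Assume (H0) and let $H$ be nonconvex. There are $P_*\in\mathcal M$ and a tangent vector $\xi_1$ such that $Q_{P_*}$ is nondegenerate, $Q_{P_*}(\xi_1)=0$ and $C_{P_*}(\xi_1)=2$.*

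*Proof.* Suppose that $Q_P$ is definite wherever it is nondegenerate. By Sard's theorem, almost every linear function is then a Morse function on $\mathcal M$ whose critical points have index $0$ or $d$. Since $d\ge2$ and $\mathcal M$ is connected, there is exactly one of each kind. So $\{H\le1\}$ is convex, a contradiction.

Hence the open set where $Q_P$ is nondegenerate and indefinite has a component $\mathcal O$. Suppose that $C_P$ vanishes on the null cone of $Q_P$ for every $P\in\mathcal O$. In suitable coordinates $Q_P=\eta_1^2-Q'(\eta')$, with $Q'>0$ on an open set. Division in $\eta_1$ then shows that $Q_P$ divides $C_P$. Thus the trace-free part of $C_P$ vanishes, and $\mathcal O$ lies in a nonsingular quadric.

The second fundamental form of this quadric is nowhere degenerate. By continuity it agrees with that of $\mathcal M$ at the limit points of $\mathcal O$. So $\mathcal O$ is closed and equals $\mathcal M$. This is impossible, because $Q_P$ is definite at a point farthest from the origin. Some null vector therefore has $C_P\neq0$, and we rescale it. ∎

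## 3. Construction of a chain of equivocal surfaces

In this section we study
$$u_t+G(\nabla u)=0,\qquad Z=(t,x,y)\in[t_0,T]\times\mathbb R\times\mathbb R^{d-1}, \tag{3.1}$$
for $G$ close to $G_0(s,q)=s^3/3$. We write $p=(s,q)=\nabla u$ for the gradient in $(x,y)$, $Du$ for the full gradient, and $F(p_0,p)=p_0+G(p)$. A *ray* is a characteristic line. It has direction $(1,DG(p))$ and carries the constant gradient $(-G(p),p)$.

Suppose that a continuous function solves (3.1) on both sides of a $C^1$ graph $S=\{x=\sigma(t,y)\}$ and is $C^1$ up to $S$ on each side. We denote traces from the left by $-$ and from the right by $+$, and put
$$P^\pm=(-G(p^\pm),p^\pm),\quad Y^\pm=(1,DG(p^\pm)),\quad N=(-\sigma_t,1,-\sigma_y),\quad \nu^\pm=Y^\pm\cdot N.$$
Continuity gives
$$P^+-P^-=(s^+-s^-)N. \tag{3.2}$$
The surface is *dispersal* where $\nu^->0>\nu^+$, and *equivocal* where $\nu^->0=\nu^+$.

Conversely, let a left solution $u^-$ and a smooth field $p^+$ satisfying (3.2) be given. By the usual computation for characteristic strips, the formula
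$$u\big(Z+rY^+(Z)\big)=u^-(Z)+r\,P^+(Z)\cdot Y^+(Z),\qquad Z\in S, \tag{3.3}$$
defines a solution with gradient $P^+(Z)$ on any open set that these rays cover diffeomorphically. This does not require $Y^+$ to be transversal to $S$.

### 3.1. The model

Let $G=G_0$ and $T=e^{-d}$. Nothing depends on $y$ in this subsection. For a *label* $m>d-1$, set $\tau_0=x_0=0$, $s_j=(-\frac12)^je^{3m/8}$ and
$$\tau_j=e^{-m}\frac{m^{j-1}}{(j-1)!},\qquad x_j=x_{j-1}+s_{j-1}^2(\tau_j-\tau_{j-1}),\qquad 1\le j\le d.$$
Then $\tau_j'=\tau_{j-1}-\tau_j<0$ and, by induction,
$$x_j'=s_{j-1}^2\tau_j'+\tfrac34s_{j-1}^2(\tau_j-\tau_{j-1})=s_j^2\tau_j'.$$
So $m\mapsto(\tau_j,x_j)$ describes a graph $x=\sigma_j(t)$, defined from $t=0$ to beyond $T$, with $\dot\sigma_j=s_j^2$ and $\ddot\sigma_j<0$. The forward tangent to $\sigma_j$ at the label $m$ meets $\sigma_{j+1}$ at the same label. Strict concavity gives $0<\sigma_1<\dots<\sigma_d$. The slopes $s^-=s_{j-1}$ and $s^+=s_j$ satisfy (3.2) on $\sigma_j$, with $\nu^->0=\nu^+$.

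We now replace the beginning of each curve by a dispersal arc. Given $\delta\in(0,T/2)$, fix labels
$$m_1>\dots>m_d>m_*>d\qquad\text{with}\qquad |(\tau_d,x_d)(m_*)|<\delta .$$
Put $t_j=\tau_j(m_j)$ and $c_j=s_j(m_j)$, so that $t_1<\dots<t_d$, and fix $t_0\in(0,t_1)$.

Start from $u_0=\frac23x^{3/2}t^{-1/2}$ on $x>0$, whose ray $x=s_0^2t$ carries the slope $s_0$. Given $u_{j-1}$, let $\bar u_j$ be the affine solution of slope $c_j$ that equals $u_{j-1}$ at $(t_j,\sigma_j(t_j))$. Define $u_j$ by (3.3) on the forward tangents to $\sigma_j$ with labels $m\le m_j$, and put $u_j=\bar u_j$ beyond the first of them and for $t\le t_j$. Then $u_j$ is $C^1$ and its slope has the sign of $c_j$. Moreover $|\partial_xu_j|$ is nondecreasing in $x$, with positive derivative inside the region swept by the tangents.

On $[t_0,t_j]$, redefine $\sigma_j$ by solving backwards
$$\dot\sigma_j=\tfrac13\big((s^-)^2+s^-c_j+c_j^2\big),\qquad s^-=\partial_xu_{j-1}(t,\sigma_j). \tag{3.4}$$
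This keeps $u_{j-1}=\bar u_j$ on the curve. At $t_j$ we have $s^-/c_j=-2$. While $s^-/c_j<-1$ we have $\dot\sigma_j\le(s^-)^2/3$, and therefore
$$\tfrac{d}{dt}|s^-|=\big(\dot\sigma_j-(s^-)^2\big)\,\partial_x|\partial_xu_{j-1}|\le0,$$
with strict inequality near $t_j$. Hence $s^-/c_j<-2$ before $t_j$, and there
$$\nu^->0,\qquad \nu^+=-\tfrac13(s^--c_j)(s^-+2c_j)<0.$$
Along the solution of (3.4), $\nu^+$ has a simple zero at $t_j$.

The new arc cannot meet $\sigma_{j-1}$. At the latest contact time we would have $\dot\sigma_j\le(s^-)^2/3<(s^-)^2\le\dot\sigma_{j-1}$, although $\sigma_j>\sigma_{j-1}$ afterwards. Similarly, $\sigma_1$ stays in $x>0$, since $\sigma_1/t=(s^-)^2$ increases backwards.

The rays of $u_0$ that meet $\sigma_1$ start at time $t_0$ from a compact interval in $x>0$. Outside a neighbourhood of this interval, modify $u_0(t_0,\cdot)$ so that its derivative is smooth, positive and nondecreasing on $\mathbb R$, and constant near $\pm\infty$. Then $\bar u_0:=u_0$ is a smooth solution in the whole strip. Finally, set
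$$f_0(x)=u_j(t_0,x)\quad\text{for }\sigma_j(t_0)\le x\le\sigma_{j+1}(t_0),\qquad \sigma_0=-\infty,\quad\sigma_{d+1}=+\infty.$$

### 3.2. Stability

We say that $(G,\omega)$ is *close to the model* if $G-G_0$ and $\omega=\omega(x,y)$ are smooth and bounded with all their derivatives, and are small in $C^\ell$ for a sufficiently large fixed $\ell$. The model is invariant under translations in $y$, so all the perturbation arguments below are uniform in $y$.

**Proposition 3.1.** *Let $(G,\omega)$ be close to the model. There are disjoint $C^1$ graphs $S_j=\{x=\sigma_j(t,y)\}$, $1\le j\le d$, a smooth solution $u_0$ in the strip, and $C^1$ solutions $u_j$ on the closed right side of $S_j$. They depend continuously on $(G,\omega)$, reduce to the model at $(G_0,0)$, and have the following properties.*

*(a) $S_j$ is dispersal before a smooth edge $E_j=S_j\cap\{t=t_j(y)\}$. From $E_j$ onwards it is a smooth equivocal surface $S_j^e$, near which $u_{j-1}$ is smooth. On $S_j^e$ the trace $p^+$ is smooth, and*
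$$\kappa:=\frac{Y^+s^+}{s^--s^+}$$
*lies between two positive constants. Here $Y^+$ acts as a derivation.*

*(b) Let $\gamma_\eta(\tau)$ be the integral curve of $Y^+$, parametrized by time, that leaves $E_j$ at $y=\eta$. The points*
$$Z=\gamma_\eta(\tau)+(t-\tau)\dot\gamma_\eta(\tau),\qquad t_j(\eta)\le\tau\le t\le T, \tag{3.5}$$
*cover simply a region adjacent to $S_j^e$ on its right, called the fan of $S_j$. There $u_j$ is given by (3.3). For $j<d$, the interior of the fan, relative to the strip, contains $S_{j+1}^e$. A smooth function $f$ of $(t,\tau,\eta)$ satisfies*
$$|D_Zf|\le C\Big(|f_t|+|f_\eta|+\frac{|f_\tau|}{t-\tau}\Big), \tag{3.6}$$
*and it is $C^1$ up to $S_j^e$ if $f_\tau=0$ at $\tau=t$.*

*(c) On $S_j$, for $s$ between $s^-$ and $s^+$, the function $\varphi(s)=F(P^-+(s-s^-)N)$ satisfies*
$$\operatorname{sgn}(s^+-s^-)\,\varphi(s)\ge|s-s^-|\,|s-s^+|\Big(\frac{|\nu^+|}{|s^+-s^-|}+\frac{|s-s^+|}6\Big). \tag{3.7}$$
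*The function $\hat u$ equal to $u_j$ for $\sigma_j\le x\le\sigma_{j+1}$ is the viscosity solution of (3.1) with datum $f_0+\omega$.*

*Proof.* Let $\bar u_j$ now be the classical solution whose datum is that of the model $\bar u_j$ plus $\omega$. It exists in the whole strip by the method of characteristics. Put $u_0=\bar u_0$.

Assume that $u_{j-1}$ has been built. Assume also that it is $C^1$-close to the model near the model surface $S_j$, and smooth and close in higher norms near its equivocal part.

*The dispersal part.* The $x$-derivatives of $u_{j-1}$ and $\bar u_j$ differ. So the equation $u_{j-1}=\bar u_j$ defines a graph $C^1$-close to the solution of (3.4), up to a time slightly after $t_j$. Near $t_j$ the graph is smooth and close in higher norms. The simple zero of $\nu^+$ persists and defines $E_j$. Before $E_j$ we have $\nu^->0>\nu^+$.

*The equivocal part.* Given $p=(s,q)$ near the model values of $p^-$, and a small $\zeta\in\mathbb R^{d-1}$, we look for $p^+=p+\lambda(1,-\zeta)$ with
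$$G(p^+)-G(p)=DG(p^+)\cdot(p^+-p). \tag{3.8}$$
For $G_0$ this reads $(s^+-s)^2(2s^++s)=0$. The simple root $s^+=-s/2$ persists and gives a smooth function $p^+=\Pi(p,\zeta)$, with $\lambda\ne0$. Consider the scalar equation
$$\sigma_t=DG(p^+)\cdot(1,-\sigma_y),\qquad p^+=\Pi\big(\nabla u_{j-1}(t,\sigma,y),\sigma_y\big). \tag{3.9}$$
It is a small perturbation of $\sigma_t=(\partial_xu_{j-1})^2/4$, whose characteristics have constant $y$ and which is solved by the model curve. Hence the noncharacteristic Cauchy problem for (3.9) from $E_j$ has a smooth solution up to time $T$, close to the model. Its graph is $S_j^e$.

On $E_j$ the dispersal part also satisfies (3.8) and (3.9), by (3.2) and $\nu^+=0$. So the two parts join in a $C^1$ way and $p^+$ is continuous. On $S_j^e$, equations (3.8) and (3.9) say that $P^+-P^-$ and $N$ are orthogonal to $Y^+$. Their spatial parts are proportional, so (3.2) holds and $\nu^+=0$. In the model $\kappa=-1/(8\tau_j')>0$. This proves (a).

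*The fan.* In (3.5) we have $\partial_tZ=\dot\gamma$ and $\partial_\tau Z=(t-\tau)\ddot\gamma$. The frame $\dot\gamma,\ddot\gamma,\partial_\eta Z$ is close to the model frame $(1,\dot\sigma_j,0)$, $(0,\ddot\sigma_j,0)$, $(0,0,I)$, so it is uniformly a basis. This gives (3.6) and the assertion following it.

The $y$-component of (3.5) is $C^1$-close to $\eta$, so we may use $(t,\tau,y)$ as parameters. Then $\partial_\tau x=(t-\tau)K$, with $K$ close to $\ddot\sigma_j(\tau)<0$. For fixed $(t,y)$, the rays therefore cover exactly once the interval between $S_j$ and the hypersurface of rays issuing from $E_j$.

Define $u_j$ there by (3.3), and put $u_j=\bar u_j$ on the rest of the right side. The rays from $E_j$ are also rays of $\bar u_j$, so values and gradients match. Thus $u_j$ is $C^1$, and it is smooth inside the fan. In the model $S_{j+1}^e$ lies inside the fan, because $m_{j+1}<m_j$. This proves (b) and continues the induction.

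*The viscosity inequalities.* We have $\varphi(s^\pm)=0$, $\varphi'(s^+)=\nu^+\le0$ and $\varphi'''\ge1$. Write $\varphi=(s-s^-)(s-s^+)\chi(s)$. Then $\chi'\ge1/6$, since $\chi'$ is a third divided difference of $\varphi$, and $\chi(s^+)=\nu^+/(s^+-s^-)$. This gives (3.7).

If $s^->s^+$, the subdifferential of $\hat u$ is empty and its superdifferential is the segment $[P^-,P^+]$, on which $F\le0$. The other case is symmetric. ∎

The corners of the datum can be rounded without affecting the fans.

**Lemma 3.1.** *Fix neighbourhoods of the points $(t_0,\sigma_j(t_0))$ in the $(t,x)$-plane. There is a smooth $f_1(x)$, equal to $f_0$ outside a compact set, such that for $(G,\omega)$ close to the model the solution $u$ with datum $f_1+\omega$ equals $\hat u$ whenever $(t,x)$ is outside these neighbourhoods.*

*Proof.* For small $c,\lambda,h>0$, with $h/c$ small, let
$$\Theta=\sum_j\lambda\big(h-c(t-t_0)-|x-\sigma_j(t,y)|\big)_+ .$$
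We claim that $\hat u+\Theta$ is a supersolution and $\hat u-\Theta$ a subsolution for $t<t_0+h/c$. At these times $|\nu^\pm|$ is bounded below.

Off $S_j$, the sub- and supergradients of $\hat u\pm\Theta$ have the form $D\hat u\pm\lambda'(\iota N-c\,e_t)$. Here $0\le\lambda'\le\lambda$, with $\iota=1$ on the left and $\iota=-1$ on the right. At such a vector $F=\pm\lambda'(|\nu|-c+o(1))$ as $\lambda,h/c\to0$, where $\nu$ is the trace on the corresponding side. This has the required sign.

On $S_j$, suppose that $s^->s^+$. Then $\hat u+\Theta$ has no subgradient. At the supergradients of $\hat u-\Theta$, the function $F$ takes the values $\varphi(s)+c\lambda$ with $s^++\lambda\le s\le s^--\lambda$. By (3.7) these are negative if $c$ is small, independently of $\lambda$. The case $s^-<s^+$ is symmetric.

This proves the claim, with parameters depending only on the model. Round the corners of $f_0$ so that $|f_1-f_0|\le\Theta(t_0,\cdot)$. Comparison gives $|u-\hat u|\le\Theta$ until $\Theta$ vanishes, and $u=\hat u$ afterwards. ∎

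From now on $u$ denotes this solution. Let $Z_0=(t_0,t_0s_0(m_*)^2,0)$. Following the ray of $u_0$ from $Z_0$, then the emitted ray of $u_1$, and so on, we meet points $Z_j\in S_j^e$ close to the model points with label $m_*$. We take the neighbourhoods in Lemma 3.1 away from the fans and from the segment $[Z_0,Z_1]$. We also fix $M$ such that $|Du|\le M-1$ for all $(G,\omega)$ close to the model.

### 3.3. Independent directions

Let $\pi_0$ be the projection onto $\{t=t_0\}$ along the rays of $u_0$. For $Z$ inside the fan of $S_j$, let $\pi_j(Z)=\pi_{j-1}(Z')$, where $Z'\in S_j^e$ emits the ray through $Z$. Each $\pi_j$ is a submersion, by Proposition 3.1(b) and $\nu^->0$. Put
$$b_j=d\pi_{j-1}(Z_j)\,Y^+(Z_j)\in\mathbb R^d,\qquad 1\le j\le d.$$
In the model these vectors are all parallel.

**Proposition 3.2.** *Let $(G,0)$ be close to the model, with $D^2G$ invertible on $|p|\le M$. There are arbitrarily small $\omega$ for which $b_1,\dots,b_d$ are linearly independent.*

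*Proof.* The kernel of $d\pi_0(Z_1)$ is spanned by $Y^-$, so $b_1\ne0$. Suppose that $b_1,\dots,b_{j-1}$ are independent, with $2\le j\le d$. The vectors sent into their span by $d\pi_{j-1}(Z_j)$ form a proper subspace of $\mathbb R^{d+1}$. We move $Y^+(Z_j)$ out of this subspace, keeping $Z_j$, the earlier surfaces and their fans fixed. Let $p=\nabla u_{j-1}(Z_j)$, and let $\zeta_0$ be the value of $\partial_y\sigma_j$ at $Z_j$.

*Step 1: the vectors $(1,DG(\Pi(p,\zeta)))$, for $\zeta$ in any neighbourhood of $\zeta_0$, span $\mathbb R^{d+1}$.* Otherwise $\beta\cdot DG(p^+)$ is constant in $\zeta$ for some $\beta\in\mathbb R^d\setminus\{0\}$, where $p^+=\Pi(p,\zeta)$. Differentiating this relation and (3.8), we get
$$\beta\cdot D^2G(p^+)\,\partial_{\zeta_i}p^+=0,\qquad (p^+-p)\cdot D^2G(p^+)\,\partial_{\zeta_i}p^+=0 .$$
The map $\zeta\mapsto p^+$ is an immersion, because $\lambda\neq0$. Hence the $d-1$ vectors $D^2G(p^+)\partial_{\zeta_i}p^+$ span a hyperplane of $\mathbb R^d$. It follows that $\beta$ is parallel to $(1,-\zeta)$ for every $\zeta$ near $\zeta_0$, which is absurd.

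*Step 2: every $\zeta$ near $\zeta_0$ is the slope of $S_j$ at $Z_j$ after a small change of $\omega$.* The characteristic strip of (3.9) through $(Z_j,\zeta_0)$ meets $E_j$ at some time $t'$. Follow the strip through $(Z_j,\zeta)$ back to the same time. We obtain a point $Z'$ and a slope $\zeta'$. Put $p'=\Pi(\nabla u_{j-1}(Z'),\zeta')$.

The ray with gradient $p'$ through $Z'$ starts strictly to the right of $\sigma_j(t_0)$, since in the model $\dot\sigma_j>c_j^2$ before $t_j$. Add to $\omega$ an affine function times a fixed cutoff, equal to one near this starting point and supported in $x>\sigma_j(t_0)$. Choose the affine function so that
$$\bar u_j(Z')=u_{j-1}(Z'),\qquad\nabla\bar u_j(Z')=p'.$$
It tends to zero as $\zeta\to\zeta_0$.

This does not affect $S_1,\dots,S_{j-1}$ or their fans. Indeed they are determined by the rays of $\bar u_0$ that reach $S_1$ and the rays of $\bar u_i$ that reach the dispersal part of $S_i$, $i<j$. All of these start in $x\le\sigma_j(t_0)$, because the rays of $u_i$ cross $S_{i+1}$ only from left to right. In particular (3.9) is unchanged.

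The new surface $\{u_{j-1}=\bar u_j\}$ passes through $Z'$ with slope $\zeta'$, and $\nu^+=0$ there by (3.8). So $Z'$ lies on the new edge. The new $S_j^e$ contains the characteristic strip through $(Z',\zeta')$, and hence passes through $Z_j$ with slope $\zeta$.

Steps 1 and 2 complete the induction. ∎

### 3.4. The response to a perturbation

In the next statement it is essential that the error involves only the $C^1$ norm of the perturbation.

**Proposition 3.3.** *Let $(G,\omega)$ be close to the model, with $b_1,\dots,b_d$ independent. There are open balls $U_0\subset\{t=t_0\}$ and $V_0$, as near as we wish to $Z_0$ and $Z_d$, with $u$ smooth in $V_0$. There are also constants $c,C>0$ and measures $\mu_Z\ge c\,dx\,dy$ on $U_0$, $Z\in V_0$, of mass at most one, with the following property.*

*If $\phi\in C_c^\infty(U_0)$ and $\varepsilon=\|\phi\|_{C^1}$ is small, there is an $M$-Lipschitz function $\tilde u$ such that*

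1. *$-C\varepsilon^2\le F(D\tilde u)\le C\varepsilon^2$ in the viscosity sense;*
2. *$\tilde u=u+\phi\circ\pi_0$ for $t\le t_1$;*
3. *$\tilde u(Z)=u(Z)+\int\phi\,d\mu_Z$ for $Z\in V_0$.*

*Proof. Step 1: the linearized problem.* Let $\phi$ be supported in a small fixed ball around $Z_0$, and put $w_0=\phi\circ\pi_0$. Given $w_{j-1}$, solve on $S_j^e$
$$Y^+W_j=\kappa\,(w_{j-1}-W_j),\qquad W_j=0\text{ on }E_j. \tag{3.10}$$
Let $w_j$ be constant along the rays of the fan, equal to $W_j$ on $S_j^e$, and zero outside the fan. Let $w=w_j$ for $\sigma_j<x<\sigma_{j+1}$.

In the model, moving along a ray preserves the label, and moving forward along $S_j^e$ decreases it. So $w$ lives on labels at most slightly larger than $m_*$, while the edges have labels $m_j>m_*$. By continuity, the support of $w$ stays at a fixed distance from the edges, the rays issuing from them, the dispersal parts and the neighbourhoods of Lemma 3.1. By induction, $\|W_j\|_{C^1}\le C\varepsilon$, and the same bound holds for $w_j$ outside any fixed neighbourhood of $S_j$.

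*Step 2: the measures.* Along an integral curve $\gamma$ of $Y^+$, equation (3.10) gives
$$W_j(\gamma(\tau))=\int_{t_j(\eta)}^{\tau}\kappa(\gamma(\tau'))\,e^{-\int_{\tau'}^\tau\kappa}\;w_{j-1}(\gamma(\tau'))\,d\tau' .$$
Therefore $w(Z)=\int\phi\,d\mu_Z$ in the last fan, where $\mu_Z$ is positive and has mass at most one.

For $r\in[0,r_0]^d$, define a point $\Phi_Z(r)\in\{t=t_0\}$ as follows. Go back from $Z$ along its ray to $S_d$, slide back along $Y^+$ for a time $r_d$, go back along the ray of $u_{d-1}$ to $S_{d-1}$, slide for a time $r_{d-1}$, and so on. For small $r_0$ and $\phi\ge0$, the integral formula yields
$$w(Z)\ge c\int_{[0,r_0]^d}\phi(\Phi_Z(r))\,dr .$$

Fix $Z_*$ on the ray emitted by $Z_d$, slightly after $Z_d$. Then $\Phi_{Z_*}(0)=Z_0$ and $\partial_{r_j}\Phi_{Z_*}(0)=-b_j$. By the inverse function theorem, for small $r_0$ and $Z$ in a small ball $V_0$ around $Z_*$, the maps $\Phi_Z$ are diffeomorphisms of the cube whose images contain a common ball $U_0$. Their Jacobians are bounded, so $\mu_Z\ge c\,dx\,dy$ on $U_0$.

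*Step 3: moving the surfaces.* The function $w$ jumps across $S_j^e$ and its gradient is in general unbounded there. Both defects correspond to a displacement of the surface. On $S_j^e$ put
$$\theta=\frac{w_{j-1}-W_j}{s^+-s^-},$$
so that (3.10) reads
$$Y^+W_j+\theta\,Y^+s^+=0. \tag{3.11}$$
Regard $\theta$ as a function of $(t,y)$, equal to zero before the edge, and multiply it by a fixed cutoff in $x-\sigma_j$. Summing over $j$ gives a smooth function $\theta$ on the strip, with $\|\theta\|_{C^1}\le C\varepsilon$. We take the cutoffs so narrow that the terms have disjoint supports, which avoid $V_0$ and the rays from the edges.

Let $\tilde w=w+\theta u_x$. It is continuous across $S_j^e$, by the choice of $\theta$. Just to the left of $S_j^e$ it is smooth, with $|D\tilde w|\le C\varepsilon$. On the right, in the coordinates (3.5),
$$\tilde w=W_j(\gamma_\eta(\tau))+\theta(Z)\,s^+(\gamma_\eta(\tau)).$$
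Its derivatives in $t$ and $\eta$ are $O(\varepsilon)$. By (3.11),
$$\partial_\tau\tilde w=\big(\theta(Z)-\theta(\gamma_\eta(\tau))\big)Y^+s^++(t-\tau)\,s^+D\theta(Z)\cdot\ddot\gamma_\eta(\tau)=O\big(\varepsilon(t-\tau)\big).$$
By Proposition 3.1(b), $\tilde w$ is $C^1$ up to $S_j^e$ from the right, and $|D\tilde w|\le C\varepsilon$ everywhere. Define
$$\tilde u\big(Z+\theta(Z)e_x\big)=u(Z)+\tilde w(Z).$$
For small $\varepsilon$ the change of variables is a diffeomorphism, and $\tilde u$ is $M$-Lipschitz. Properties 2 and 3 hold because $\theta=0$ on the sets concerned.

*Step 4: the error.* Near points outside the supports of $w$ and $\theta$ we have $\tilde u=u$. At the other points off the surfaces, $u$ is smooth. There, differentiation gives $D\tilde u+\tilde u_xD\theta=Du+D\tilde w$, whence
$$D\tilde u=Du+\Xi+O(\varepsilon^2),\qquad \Xi=D\tilde w-u_xD\theta=Dw+\theta Du_x .$$
The first expression for $\Xi$ shows that $|\Xi|\le C\varepsilon$. The second shows that $DF(Du)\cdot\Xi=0$, since $w$ and $u_x$ are constant along rays. So $F(D\tilde u)=O(\varepsilon^2)$, uniformly up to the surfaces.

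On a displaced surface the traces of $D\tilde u$ are $\tilde P^\pm=P^\pm+O(\varepsilon)$. Suppose that $s^->s^+$, the other case being symmetric. There are no subgradients, and the supergradients are $\tilde P_a=a\tilde P^-+(1-a)\tilde P^+$, $0\le a\le1$. Define $P_a$ likewise.

The function $a\mapsto F(\tilde P_a)-F(P_a)$ is $O(\varepsilon^2)$ at both ends, and its second derivative is $O(\varepsilon)$. Using (3.7), we obtain
$$F(\tilde P_a)\le(1-a)\big(-ca^2+C\varepsilon a\big)+C\varepsilon^2\le C'\varepsilon^2 .$$
This proves property 1. ∎

## 4. Application to independent sub-domains

We now transfer the construction to (2.1) and draw its consequences for decompositions. We write $\|\psi\|_{\rm Lip}$ for the sum of the uniform norm and the Lipschitz constant.

**Theorem 4.1.** *Assume (H0) and let $H$ be nonconvex. Every neighbourhood of zero in $C^1(\Gamma)$ contains a nonempty open subset $\mathcal G$ of $C^\infty(\Gamma)$ with the following property.*

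*For each $g\in\mathcal G$ there are nonempty open sets $U\subset\Gamma$ and $V\subset\Omega$, constants $c,C>0$, and measures $\mu_z\ge c\,\mathcal H^{n-1}|_U$ on $U$, $z\in V$, of mass at most one, such that $v[g]$ is smooth in $V$ and*
$$\Big|v[g+\psi](z)-v[g](z)-\int_U\psi\,d\mu_z\Big|\le C\|\psi\|_{\rm Lip}^2 \tag{4.1}$$
*for all $z\in V$ and all Lipschitz $\psi$ with compact support in $U$.*

*Proof. Step 1: scaling.* Take $P_*,\xi_1$ from Lemma 2.2 and complete $\xi_1$ to a basis $\xi_1,\dots,\xi_d$ of the tangent space. Together with $P_*$ these form a basis of $\mathbb R^n$, since $DH(P_*)\cdot P_*=1$. Translate $\Omega$ so that $P_*\cdot z$ attains its minimum over $\overline\Omega$ at $0\in\Gamma$. For $\alpha,\varrho\in(0,1)$ put
$$t=t_0+\frac{P_*\cdot z}\varrho,\qquad x=\frac{\xi_1\cdot z}{\alpha^2\varrho},\qquad y_i=\frac{\xi_{i+1}\cdot z}\varrho,\qquad v=P_*\cdot z+\alpha^3\varrho\,u. \tag{4.2}$$
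Then $H(Dv)-1=\alpha^3F_\alpha(Du)$, where
$$F_\alpha(p_0,s,q)=\alpha^{-3}\Big[H\Big((1+\alpha^3p_0)P_*+\alpha s\,\xi_1+\alpha^3\sum_iq_i\xi_{i+1}\Big)-1\Big].$$
By Lemma 2.2 and Taylor's formula, $F_\alpha\to p_0+s^3/3$ in $C^\infty_{\rm loc}$ as $\alpha\to0$. On any fixed bounded set, $F_\alpha$ is therefore the product of $p_0+G_\alpha(p)$ and a factor tending to one, with $G_\alpha\to G_0$ smoothly.

Let $R=\varrho T/(2L)$. Since $|P_*|\le L$ and $t_0<T/2$, the set $\overline\Omega\cap\overline B_R$ is mapped into the strip. Moreover $|z|\le C_0\varrho\,|(t-t_0,x,y)|$, with $C_0$ depending only on the basis. Fix $\delta$ in Section 3.1 so small that the points of the strip with $|Z|<2\delta$ satisfy $|z|<R/(8L^2)$. This fixes the model, $f_1$ and $M$.

Now take $\alpha$ small, and let $G$ be $G_\alpha$ with $G_\alpha-G_0$ cut off outside $|p|\le M$. Then $(G,0)$ is close to the model. The graph of $G$ over $|p|\le M$ is an affine image of a small piece of $\mathcal M$ around $P_*$, so $D^2G$ is invertible there. Proposition 3.2 provides $\omega^\circ$ for which the $b_j$ are independent. They remain so for all $\omega$ near $\omega^\circ$.

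*Step 2: the exit costs.* Let $u^\circ$ be the solution with datum $f_1+\omega^\circ$, and let $v^\circ$ correspond to it by (4.2). The solutions with $\omega$ near $\omega^\circ$ are smooth on a common interval $[t_0,t_0']$, with $t_0<t_0'<t_1$.

In the new coordinates, $\Gamma\cap B_{3R}$ is a graph over a bounded set, and it converges smoothly to the plane $t=t_0$ as $\varrho\to0$. Take $\varrho$ so small that this graph lies in $t<t_0'$ and is transversal to all rays. Put
$$g^\circ=\chi(z/R)\,v^\circ\quad\text{on }\Gamma,$$
where $\chi\in C_c^\infty(B_3)$ equals one on $B_2$. This function is smooth.

On $\Gamma\cap B_{3R}$ the tangential gradient of $P_*\cdot z$ is $O(\varrho)$. The term $\alpha^3\varrho u^\circ$ has gradient $O(\alpha)$ in $z$ and is $O(\alpha^3R)$ at the origin. Hence
$$\|g^\circ\|_{C^1}\le C(\alpha+\varrho),\qquad \|g^\circ\|_\infty\le C(\alpha+\varrho)R, \tag{4.3}$$
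with $C$ independent of $\alpha$ and $\varrho$.

Let $g$ be $C^\infty$-close to $g^\circ$. Solve the noncharacteristic Cauchy problem with the corresponding values on $\Gamma\cap B_{2R}$, on the branch close to $u^\circ$, and follow its rays back to $t=t_0$. This gives a local datum close to $f_1+\omega^\circ$. Cutting off the difference, we find $\omega$ close to $\omega^\circ$ whose solution $u$, transformed by (4.2), equals $g$ on $\Gamma\cap\overline B_R$. Let $\mathcal G$ be an open neighbourhood of $g^\circ$ in which this holds, and in which (4.3) holds with $2C$ in place of $C$.

*Step 3: comparison.* For $g\in\mathcal G$, apply Proposition 3.3 to this $\omega$, with $V_0\subset\{t>t_1,\ |Z|<2\delta\}$. Then $V_0$ corresponds to an open set $V\subset\Omega\cap B_{R/(8L^2)}$. The map $\pi_0$ sends an open set $U\subset\Gamma\cap B_R$ diffeomorphically onto $U_0$, and we use it to carry the measures to $U$.

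Let $\psi\in C_c^\infty(U)$ be small in $C^1$. Write $\psi=\alpha^3\varrho\,\phi\circ\pi_0$, so that $\varepsilon=\|\phi\|_{C^1}\le C\|\psi\|_{\rm Lip}$. The function $\tilde v=P_*\cdot z+\alpha^3\varrho\tilde u$ equals $g+\psi$ on $\Gamma\cap\overline B_R$, and it satisfies $|H(D\tilde v)-1|\le C\varepsilon^2$ in $\Omega\cap B_R$ in the viscosity sense. By homogeneity, for suitable constants,
$$(1-C_1\varepsilon^2)\tilde v-C_2\varepsilon^2\qquad\text{and}\qquad(1+C_1\varepsilon^2)\tilde v+C_2\varepsilon^2$$
are a subsolution and a supersolution there. They lie below and above $g+\psi$ on $\Gamma\cap\overline B_R$.

We may assume that $\alpha$ and $\varrho$ were taken small enough for the following. By (4.3) and (2.2), $v[g+\psi]$ attains its boundary values and satisfies (2.3). The supersolution above also satisfies (2.3), since $0\le P_*\cdot z\le L|z|$ and $|\alpha^3\varrho\tilde u|\le C\alpha R$.

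Two applications of Lemma 2.1 give $|v[g+\psi]-\tilde v|\le C\varepsilon^2$ in $V$. For $\psi=0$ this identifies $v[g]$ with the transform of $u$, which is smooth in $V$. Property 3 of Proposition 3.3 then gives (4.1).

Small Lipschitz $\psi$ are reached by approximation. For the remaining $\psi$ it suffices to enlarge $C$, because the left side of (4.1) is at most $2\|\psi\|_\infty$. ∎

We can now answer the question of the introduction. Part (i) below is the known convex case [11, 12].

**Proposition 4.1.** *Assume (H0), and take any pieces $\Gamma_i$ and functions $g_i$ as in Section 2.*

*(i) If $H$ is convex, the sets $\Sigma_J$ with $|J|=1$ cover $\overline\Omega$ for every $g$.*

*(ii) If $H$ is nonconvex and $g\in\mathcal G$, then $\Sigma_J$ can meet $V$ only if $\Gamma_J\supset U$. When the pieces have diameter at most $h$, this forces $|J|\ge c\,h^{-(n-1)}$, with $c>0$ independent of the decomposition.*

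*Proof.* (i) By convexity, $\min_iv[g_i]$ is a subsolution. It is at most $g$ on $\Gamma$, so it is at most $v[g]$. Monotonicity gives equality.

(ii) Suppose that $U\setminus\Gamma_J$ is nonempty. Take a nonzero $\psi\ge0$ in $C_c^\infty(U\setminus\Gamma_J)$. For small $\epsilon>0$ we have $\min_{i\in J}g_i\ge g+\epsilon\psi$. By monotonicity and (4.1),
$$v_J-v[g]\ge c\,\epsilon\int_U\psi\,d\mathcal H^{n-1}-C\epsilon^2\|\psi\|^2_{\rm Lip}>0\quad\text{in }V.$$
The last assertion holds because each piece has area at most $Ch^{n-1}$. ∎

The algorithm of [11] tests the equality $v_i=v$ only up to a tolerance. The next result shows exactly how much a tolerance can save.

**Proposition 4.2.** *Assume (H0), let $H$ be nonconvex and $g\in\mathcal G$. Take $g_i=g+\Lambda\operatorname{dist}(\cdot,\Gamma_i)^2$ with $\Lambda>0$ fixed. There are $c_0,c,C>0$ such that, for every $k\ge1$ and every decomposition into pieces of diameter at most $c_0k^{-1/(n-1)}$,*
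$$c\,k^{-2/(n-1)}\le\min_{|J|\le k}v_J(z)-v[g](z)\le C\,k^{-2/(n-1)},\qquad z\in V.$$
*The upper bound holds on all of $\overline\Omega$, with a group $J$ that does not depend on $z$, $g$ or $H$.*

*Proof.* Choose $k$ points that are $Ck^{-1/d}$-dense in $\Gamma$, and one piece containing each of them. For this group $0\le\min_{i\in J}g_i-g\le\Lambda C^2k^{-2/d}$, which gives the upper bound.

Let $h=c_0k^{-1/d}$ and $|J|\le k$. Fix $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on a nonempty open set $U'$. The $h$-neighbourhood of $\Gamma_J$ in $\Gamma$ has area at most $Ckh^d=Cc_0^d$. For small $c_0$ this is less than half the area of $U'$. For $0<\epsilon\le\Lambda$ put
$$\psi=\epsilon\,\chi\,\min\{\operatorname{dist}(\cdot,\Gamma_J),h\}^2 .$$
Then $g+\psi\le\min_{i\in J}g_i$, $\int_U\psi\,d\mathcal H^d\ge c\,\epsilon h^2$ and $\|\psi\|_{\rm Lip}\le C\epsilon h$. By (4.1),
$$v_J-v[g]\ge(c\,\epsilon-C\epsilon^2)h^2\quad\text{in }V.$$
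We conclude by fixing $\epsilon$ small, independently of $k$ and $J$. ∎

The upper bound is the familiar rate of approximation by envelopes of paraboloids, as in max-plus methods [13]. The new point is the lower bound, which holds even when the group is chosen for one given state.

### 4.1. An example

**Example 4.1** (An anisotropic evader). Let the pursuer move with unit speed in $\mathbb R^n$, $n\ge3$. Let the evader's velocities fill the ellipsoid with semi-axes $\frac12,\beta,\dots,\beta$, where $0<\beta\le\frac12$. Then
$$H(P)=|P|-|EP|,\qquad E=\operatorname{diag}(\tfrac12,\beta,\dots,\beta).$$
For $\beta=\frac12$ this is a constant coefficient version of the pursuit game tested in [11].

For orthonormal $P,\xi$ we have
$$D^2H(P)[\xi,\xi]\ge1-\frac{|E\xi|^2}{|EP|}\ge1-\frac1{4\beta},$$
with equalities at $P=e_n$, $\xi=e_1$. So $H$ is convex exactly when $\beta\ge\frac14$, and then single pieces always suffice.

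If also $\xi\perp e_1$, the middle term is at least $1-\beta$. Thus $D^2H$ never has more than one negative eigenvalue. Nevertheless, for every $\beta<\frac14$, Theorem 4.1 gives an open set of exit costs for which the value on $V$ depends on an $(n-1)$-dimensional part of the boundary.

## 5. Conclusions

Under (H0), grouping the pieces of the boundary does not enlarge the class of Hamiltonians that are decomposable for all exit costs. If groups of some bounded size always suffice, then $H$ is convex and single pieces suffice. Otherwise there is an open set of smooth costs for which some states need a fixed positive fraction of the boundary, however finely it is cut.

The sets $U$ and $V$ produced here are small, and we have not estimated how large they can be. We have not treated state-dependent or nonsmooth Hamiltonians. The method also needs a nonzero cubic term, which compactness of $\{H=1\}$ supplies. It therefore leaves open the evolution equations with an indefinite quadratic Hamiltonian, such as $u_t+u_xu_y=0$.

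## References

[1] S. Alinhac, Existence d'ondes de raréfaction pour des systèmes quasi-linéaires hyperboliques multidimensionnels, *Comm. Partial Differential Equations* 14 (1989).

[2] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*, Birkhäuser, 1997.

[3] A. Bressan and A. Marson, A variational calculus for discontinuous solutions of systems of conservation laws, *Comm. Partial Differential Equations* 20 (1995).

[4] S. Cacace, E. Cristiani, M. Falcone and A. Picarelli, A patchy dynamic programming scheme for a class of Hamilton–Jacobi–Bellman equations, *SIAM J. Sci. Comput.* 34 (2012).

[5] S.-S. Chern and R. K. Lashof, On the total curvature of immersed manifolds, *Amer. J. Math.* 79 (1957).

[6] C. M. Dafermos, Regularity and large time behaviour of solutions of a conservation law without convexity, *Proc. Roy. Soc. Edinburgh Sect. A* 99 (1985).

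[7] M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, *Bull. Amer. Math. Soc.* 27 (1992).

[8] C. Esteve-Yagüe and E. Zuazua, Differentiability with respect to the initial condition for Hamilton–Jacobi equations, arXiv:2110.11845.

[9] L. C. Evans, Adjoint and compensated compactness methods for Hamilton–Jacobi PDE, *Arch. Ration. Mech. Anal.* 197 (2010).

[10] L. C. Evans, Envelopes and nonconvex Hamilton–Jacobi equations, *Calc. Var. Partial Differential Equations* 50 (2014).

[11] A. Festa, Reconstruction of independent sub-domains for a class of Hamilton Jacobi equations and its application to parallel computing, arXiv:1405.3521.

[12] A. Festa and R. Vinter, Decomposition of differential games, arXiv:1409.4624.

[13] S. Gaubert, W. McEneaney and Z. Qu, Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms, *Proc. 50th IEEE Conference on Decision and Control*, 2011.

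[14] R. Isaacs, *Differential Games*, Wiley, 1965.

[15] S. Izumiya and G. T. Kossioris, Bifurcations of shock waves for viscosity solutions of Hamilton–Jacobi equations of one space variable, *Bull. Sci. Math.* 121 (1997).

[16] A. Melikyan, *Generalized Characteristics of First Order PDEs*, Birkhäuser, 1998.

[17] K. Nomizu and T. Sasaki, *Affine Differential Geometry*, Cambridge University Press, 1994.

[18] V. Roos, Nonexistence of global characteristics for viscosity solutions, *Anal. PDE* 13 (2020).

[19] T. Zhao and Z. Ji, Helly numbers of reach-avoid games, arXiv:2612.25999.
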